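# A Direct Proof of Equilibrium Existence in Monotone Games

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Marx (1993) proved that a game with compact intervals as strategy sets, continuous payoffs, and best responses that are monotone in the sense of proto-derivatives has a pure-strategy Nash equilibrium. She assumes a border condition for two players with scalar strategies, and proto-differentiability with Lipschitz greatest best responses for any finite number of players. This paper obtains both theorems by maximizing one piecewise linear function on a compact set. The proof uses no fixed point theorem and needs only one tangency condition, which each set of hypotheses implies.

---

## 1. Introduction.

When payoffs are not quasi-concave, a player's best responses need not form a convex set, and the existence theorems of Debreu (1952) and Glicksberg (1952) may not apply. Order can take the place of convexity, as in Topkis (1979) and Milgrom and Roberts (1990). Marx (1993) showed that an infinitesimal order condition can also suffice. Her *monotone games* are defined through tangent cones to the graphs of the best-response mappings. Her main result is that these games have pure-strategy Nash equilibria. It has two forms: Theorem 4.2 of her paper, for two players under a border condition, and Theorem 4.5, for finitely many players under a Lipschitz condition.

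In this paper I give one short proof of both forms, including her extension of the second to vector strategies. Each player holds a private conjecture about the opponents' strategies and plays a best response to it. I maximize the sum of all conjectures and responses, less a penalty on conjectures that are too high. If there is no equilibrium and the penalty is large, some conjecture is too low at the maximum. Raising it along a tangent direction increases the objective, which is impossible. Beyond the definitions, the argument uses only compactness in Euclidean space.

Section 2 reviews the earlier proofs and the sources of the ideas used here. Section 3 defines monotonicity. Section 4 states the existence theorems and gives two examples. The proofs are in the Appendix.

## 2. Results of the Fixed-Point Approach.

Marx first shows that each player's greatest best response is nondecreasing, and then applies the fixed point theorem of Tarski (1955). Most of the work lies in the first step. She represents proto-derivatives by arcs, following Rockafellar (1989), treats strictly positive derivatives, and reaches the general case by adding a small linear function and passing to the limit. The step is carried out separately for the two theorems. One needs upper semicontinuity of the greatest best response, and the other needs a Lipschitz estimate for arcs that leave an order interval.

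I know of no later published proof, but two shortcuts are available from standard results. The first step can be reduced to the classical test for monotonicity by Dini derivatives, after which Tarski's theorem is still needed. Also, Lipschitz greatest best responses are continuous, so the many-player theorem follows at once from Brouwer's theorem. That deduction is brief because Brouwer's theorem does all the work. It does not reach the two-player theorem, where best responses may have no continuous selection (Example 4.1). The proof below uses none of these results, and it never shows that any best response is nondecreasing.

Its ingredients have familiar sources. Tarski's proof considers the highest point that lies below its image. Smithson (1971) takes a related approach to multifunctions; see Kono and Voorneveld (2026) for a corrected proof, and Che, Kim, and Kojima (2026) for recent order-theoretic fixed point theorems. Extreme feasible points play a similar role in the complementarity problems of Tamir (1974). These results assume order comparisons between distinct points. A tangent vector gives such a comparison only up to a small error: the vector $(1,0)$ is tangent to the graph of $x=-t^2$ at the origin, although $x$ falls as $t$ rises from zero.

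To absorb this error I replace the order constraint by a penalty, of the kind used by Zangwill (1967), and add a linear term that serves the same purpose as Marx's small linear function. Clarke (1978) obtains fixed points from a pointwise contraction condition by a comparable perturbed extremum argument. Giving each of several sets its own copy of the variables is standard in variational analysis (see Mordukhovich (2006)). To my knowledge, the combination of these devices into a direct proof of equilibrium existence is new.

## 3. Monotonicity Defined in terms of Tangent Cones.

Vectors are ordered by coordinates, and $e_i$ is the $i$th unit vector. I write $|y|=\sum_i|y_i|$, and $y^+$ for the vector with coordinates $\max(y_i,0)$. A compact interval in $\mathbf R^d$ is a product of $d$ nonempty compact real intervals. A point $x$ of a set $A$ is *maximal* if $y\in A$ and $y\ge x$ imply $y=x$. The greatest element of $A$, when there is one, is denoted $\max A$ and is the only maximal element.

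**Definition:** Let $C\subseteq\mathbf R^d$ be closed and let $z\in C$. A vector $w$ belongs to the *contingent cone* $K_C(z)$ if, for some sequence $\tau_k\downarrow0$, the set $C$ contains points
$$z^k=z+\tau_kw+o(\tau_k).$$
It belongs to the *derivative cone* if this holds for every sequence $\tau_k\downarrow0$.

**Definition (Rockafellar (1989)):** A multifunction $G$ with closed graph is *proto-differentiable* at $(t,x)\in\operatorname{gph}G$ if these two cones to $\operatorname{gph}G$ agree at $(t,x)$. Its *proto-derivative* there is
$$DG_{t|x}(t')=\{x'\mid (t',x')\in K_{\operatorname{gph}G}(t,x)\}.$$

**Definition (Marx (1993)):** $G$ is *monotone* if, for every $(t,x)\in\operatorname{gph}G$ and every nonzero $t'\ge0$, the set $DG_{t|x}(t')$ has a nonnegative element whenever it exists and is nonempty.

## 4. Existence of Pure-Strategy Nash Equilibria.

A *continuous game* $\Gamma=(S_n,f_n)_{n\in N}$ has a finite set $N$ of players, compact intervals $S_n\subseteq\mathbf R^{d_n}$ as strategy sets, and continuous functions $f_n:S_{-n}\times S_n\to\mathbf R\cup\{\infty\}$, where $S_{-n}=\prod_{j\ne n}S_j$. Players minimize. For $t\in S_{-n}$ let
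$$m_n(t)=\arg\min_{x\in S_n}f_n(t,x),$$
and let $m_n(t)=\emptyset$ for other $t$. Write $M_n(t)=\max m_n(t)$ when it exists. A *pure-strategy Nash equilibrium* is a profile $(x_n)_{n\in N}$ with $x_n\in m_n(x_{-n})$ for all $n$.

By the extreme value theorem, $m_n(t)$ is nonempty for $t\in S_{-n}$. The graph of $m_n$ is compact, since it is the subset of $S_{-n}\times S_n$ defined by the closed conditions $f_n(t,x)\le f_n(t,y)$ for $y\in S_n$.

Marx's conditions (B1), (B2), (C1), and (C2) are these compactness and continuity requirements. I keep her labels for the others.

**Definition:** A continuous game with two players and $d_1=d_2=1$ is a *two-player monotone game* if, for each $n$:

(B3) $m_n$ is monotone;

(B4) $D(m_n)_{t|M_n(t)}(1)$ exists and is nonempty at each $t\in S_{-n}$ with $t<\max S_{-n}$.

**Definition:** A continuous game is a *monotone game* if, for each $n$:

(C3) $m_n$ is monotone and is proto-differentiable at each point of its graph;

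(C4) $M_n$ is a Lipschitz function on $S_{-n}$.[^1]

The proof uses only the following consequence of these conditions.

**Definition:** A continuous game satisfies the *ascent condition* if the following holds for each $n$. Whenever $x$ is a maximal element of $m_n(t)$ and the coordinate $t_i$ is below its upper limit in $S_{-n}$, the cone $K_{\operatorname{gph}m_n}(t,x)$ contains a nonzero vector $(\alpha e_i,v)$ with $\alpha\ge0$ and $v\ge0$.

**4.1 Theorem:** A continuous game that satisfies the ascent condition has a pure-strategy Nash equilibrium.

Both of Marx's classes satisfy the ascent condition with $\alpha=1$. This gives her two theorems.

**4.2 Theorem (Marx (1993), Theorems 4.2 and 4.5):** Every two-player monotone game, and every monotone game, has a pure-strategy Nash equilibrium.

The first example shows that Theorem 4.1 is strictly more general than Theorem 4.2. The second shows that monotonicity alone does not give an equilibrium.

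**Example 4.1.**

Let $S_n=[-1,1]$ and $f_n(t,x)=-x^2-x\sigma(t)$, where $\sigma(t)$ is the sum of the opponents' strategies. Then
$$m_n(t)=\begin{cases}\{-1\},&\sigma(t)<0\\ \{-1,1\},&\sigma(t)=0\\ \{1\},&\sigma(t)>0.\end{cases}$$
The graph consists of two disjoint compact convex pieces, with $x$ constant on each. Hence $m_n$ is proto-differentiable, and every nonempty value of a proto-derivative is $\{0\}$. If $t_i<1$, then $M_n(t+\tau e_i)=M_n(t)$ for small $\tau>0$, so the ascent condition holds with the vector $(e_i,0)$.

With two players, this is a two-player monotone game whose best responses have no continuous selection. With three or more players it belongs to neither of Marx's classes, since $M_n$ is discontinuous, but Theorem 4.1 applies.

**Example 4.2.**

Take two players in Example 4.1 and change $f_2$ to $f_2(t,x)=-x^2+xt$. Both best-response mappings are still proto-differentiable and monotone. All best responses lie in $\{-1,1\}$, where player 1 matches the opponent and player 2 does the opposite. There is therefore no pure-strategy equilibrium. The ascent condition fails for player 2 at $(t,x)=(0,1)$, where the contingent cone is $\{(a,0)\mid a\le0\}$.

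## Appendix

**Proof of Theorem 4.1**

Translate the strategy sets so that $\min S_n=0$ for all $n$. Let $Z=\prod_{n\in N}\operatorname{gph}m_n$, a nonempty compact set of nonnegative vectors. A point $z=(t^n,x_n)_{n\in N}$ of $Z$ gives each player a conjecture $t^n$ and a best response $x_n$ to it. The errors in the conjectures are recorded by the linear map
$$g(z)=(t^n-x_{-n})_{n\in N}.$$

Suppose there is no equilibrium. Then $g$ has no zero on $Z$, so by compactness there is a $\lambda>0$ with $|z|<\lambda|g(z)|$ throughout $Z$. Define, on the whole ambient space, the Lipschitz function
$$\Phi(z)=|z|-\lambda\,|g(z)^+|,$$
and fix a point $z$ that maximizes $\Phi$ over $Z$.

*Some conjecture is too low.* There is a point of $Z$ at which all conjectures are $0$. At that point $g\le0$, so $\Phi\ge0$. Hence $\Phi(z)\ge0$, and
$$\lambda|g(z)^+|\le|z|<\lambda|g(z)|.$$
Thus $g(z)$ has a negative coordinate, say $t^n_i-(x_{-n})_i=-\delta<0$. In particular, $t^n_i$ is below its upper limit.

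*Raising it increases $\Phi$.* Let $w$ be any vector that equals $(\alpha e_i,v)\ge0$ in the block of player $n$ and is zero in the other blocks. For $\tau\ge0$, adding $\tau w$ to $z$ increases $|z|$ by $\tau|w|$. The only coordinate of $g$ that can increase is the negative one just found, and it becomes $\tau\alpha-\delta$. Therefore
$$\Phi(z+\tau w)\ge\Phi(z)+\tau|w|\qquad\text{whenever }\tau\ge0\text{ and }\tau\alpha\le\delta.\tag{1}$$

With $\alpha=0$ and $\tau=1$, (1) shows that replacing $x_n$ by a larger element of $m_n(t^n)$ would increase $\Phi$. So $x_n$ is maximal in $m_n(t^n)$, and the ascent condition lets us choose $(\alpha e_i,v)$ to be a nonzero element of $K_{\operatorname{gph}m_n}(t^n,x_n)$. Changing only the block of player $n$, we obtain points $z^k=z+\tau_kw+o(\tau_k)$ of $Z$ with $\tau_k\downarrow0$. Since $\Phi$ is Lipschitz, (1) gives
$$\Phi(z^k)\ge\Phi(z)+\tau_k|w|-o(\tau_k)>\Phi(z)$$
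for large $k$. This contradicts the choice of $z$. ‖

**Proof of Theorem 4.2**

Let $x$ be maximal in $m_n(t)$, so that $x=M_n(t)$, and let $t_i$ be below its upper limit. I claim that $D(m_n)_{t|x}(e_i)$ exists and is nonempty. In a two-player monotone game this is (B4). In a monotone game it exists by (C3). By (C4), the quotients $[M_n(t+\tau e_i)-x]/\tau$ are bounded as $\tau\downarrow0$, so they have a cluster point $u$. Then $(e_i,u)\in K_{\operatorname{gph}m_n}(t,x)$, which proves the claim.

In either case, monotonicity gives $v\ge0$ with $(e_i,v)\in K_{\operatorname{gph}m_n}(t,x)$. The ascent condition holds, and Theorem 4.1 applies. ‖

[^1]: Marx states this definition for $d_n=1$ and extends her theorem to all $d_n$ in her footnote 17. When $d_n=1$, the greatest best response always exists. When $d_n>1$, its existence is presupposed by (C4).
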